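\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\keff}{\kappa_{\mathrm{eff}}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Block Deflation under a Weyl Bound:\\ Local Coherence, Test Vectors and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
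Deflation subspaces in lattice QCD are built by cutting a few smoothed random vectors into blocks. Their success is attributed to the local coherence of the low modes, a property for which L\"uscher asked for an analytic proof.

We prove local coherence for every positive definite matrix of finite range on a lattice of dimension $d\ge2$ whose eigenvalue count obeys a Weyl upper bound, with constant $\rho$, on length scales up to the block side $H$. No ellipticity is assumed. On average $O(\rho(\log\kappa/\log\log\kappa)^{d-1})$ vectors per block reduce the condition number from $\kappa$ to $O(H^2)$, in any volume. Under this hypothesis the dependence on $\kappa$ is optimal. With logarithmically many additional vectors, the subspace can be obtained from Gaussian vectors by a fixed number of inexact inverse iteration steps. Two steps suffice if $d\le5$.

If the Weyl bound holds on all cubes and all scales, and the lattice side is a power of three, the linear system can be solved with a nearly linear number of exact arithmetic operations, setup included. For the four-dimensional Wilson--Dirac operator with bare mass in $[-\frac12,1]$ and an arbitrary gauge field, we bound $\rho$ in terms of the plaquette action per block.
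\end{abstract}

\section{Introduction}

We study linear systems
\begin{equation}\label{eq:system}
  Ax=b,
\end{equation}
in which $A\in\K^{n\times n}$, with $\K=\mathbb R$ or $\mathbb C$, is self-adjoint and positive definite and couples only nearby sites of a lattice with $N^d$ sites, $d\ge2$. We scale the matrix so that
\begin{equation}\label{eq:scaling}
  \kappa^{-1}I\preceq A\preceq I .
\end{equation}
The deflated conjugate gradient (CG) method \cite{Dostal,Nicolaides} treats a subspace $\cS$ by a projection and iterates on the remainder. If $\cS$ is spanned by all eigenvectors below a fixed threshold, its dimension typically grows like the volume. Storage and work then grow like the square of the volume.

L\"uscher \cite{Luescher} found a way around this in lattice QCD. He smoothed about twenty random vectors by inverse iteration, cut them into blocks, and used the pieces as a basis of $\cS$. This subspace approximated all low modes well, although they outnumbered the test vectors. He called the underlying property \emph{local coherence} and asked for an analytic proof of it \cite[Section~7]{Luescher}. The same construction is used in adaptive aggregation multigrid \cite{Babich,Brezina,Frommer} and in variance reduction. To our knowledge the evidence for local coherence has remained numerical; see \cite[Section~2.1]{Harris} for a recent account.

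Kahl and Rittich \cite{KR} made precise what the CG method needs from such a subspace: its effective condition number $\keff$ is bounded by the constant in a weak approximation property. They also estimated the change of this constant under perturbations, and tested the estimate on vectors cut into blocks. Their analysis does not say why the constant is small for a block subspace, how many vectors are needed, or how these should be computed. We answer these questions under a hypothesis on the eigenvalues alone, namely
\begin{equation}\label{eq:weyl}
  \#\{\text{eigenvalues of $A$ that are}\le \ell^{-2}\}\le\rho\,(N/\ell)^d
  \qquad\text{for }1\le\ell\le H,
\end{equation}
where $H$ is the side of a block. This allows $\rho$ eigenvalues per block to lie anywhere below $H^{-2}$, and it says nothing about eigenvectors. The left-hand side is the \emph{mode number}, which is measured in lattice QCD \cite{GiustiLuescher}.

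Section~\ref{sec:review} collects what we need about deflation and mode numbers. We then prove three results.

First, in Section~\ref{sec:coherence}, we show that \eqref{eq:weyl} implies local coherence. For every integer $L\ge1$ there is a subspace with on average $O(\rho L^{d-1})$ vectors per block that approximates every unit combination of eigenvectors with eigenvalues at most $\lambda$ with error $O(H^2\lambda+L^{-L/5})$. A value of $L$ of order $\log\kappa/\log\log\kappa$ gives $\keff=O(H^2)$. Neither bound depends on the volume.

Second, in Section~\ref{sec:test}, we show that inverse iteration produces such a subspace with high probability. Any number $p>(d+2)/4$ of steps suffices, and each block needs only logarithmically many additional vectors. The test vectors may carry an absolute error on each block that is independent of $\kappa$ and of the volume. Under \eqref{eq:weyl} the number of vectors may vary between blocks. If the analogue of \eqref{eq:weyl} holds on every cube, one explicit number serves all blocks.

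Third, in Section~\ref{sec:cost}, we account for the inner system and the setup. We assume the bound on every cube and let $H$ be a power of three. Then \eqref{eq:system} can be solved with $N^d\rho^3(1+\sqrt\kappa\,H^{-d-1})$ operations, up to logarithmic factors. For $H=N$ the term $\sqrt\kappa\,H^{-d-1}$ is absent.

Section~\ref{sec:examples} contains two examples. One shows that the order $(\log\kappa/\log\log\kappa)^{d-1}$ cannot be lowered under \eqref{eq:weyl}. The other verifies the hypotheses for the Wilson--Dirac operator, with $\rho$ controlled by the plaquette action.

The closest earlier work concerns elliptic equations with rough coefficients. Bebendorf and Hackbusch \cite{BH}, Babu\v ska and Lipton \cite{BL} and Ma \cite{Ma} split a function into a local particular solution and a harmonic part. They approximate the latter by iterating a Caccioppoli inequality and a Poincar\'e type estimate over nested domains. In that setting Hauck, Ma and Peterseim \cite{HMP} recently proved the rate $\exp(-ck^{1/(d-1)})$ for spaces of dimension $k$. The exponent $d-1$ also occurs in the dimension bounds for harmonic functions of Colding and Minicozzi \cite{CM} and Li \cite{Li}. We borrow the splitting, the nested domains, and Li's use of determinants. What is new is that an eigenvalue count can replace all ellipticity assumptions, even when the near-kernel grows with the volume, and that the resulting spaces can be found from global test vectors. Algebraic spectral coarse spaces \cite{GS,KSA} also guarantee convergence, but there the dimension is an outcome of local eigenvalue problems.

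We use the following notation. The lattice is $\Lambda=(\mathbb Z/N\mathbb Z)^d$ with the maximum distance. Each site carries finitely many unknowns, possibly none, so domains with a boundary are included. The matrix $A$ has \emph{range} $w\in\mathbb N$, that is, it does not couple sites at distance greater than $w$. For $X\subseteq\Lambda$ we write $\chi_X$ for the coordinate projection onto the unknowns in $X$, $A_X$ for the principal submatrix, and
\[
  X^{+r}=\{\xi\in\Lambda:\dist(\xi,X)\le r\}.
\]
The integer $H$ divides $N$, and $\Lambda$ is tiled in the standard way by $N_H=(N/H)^d$ cubes $B$ of side $H$, the \emph{blocks}. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_A^2=\dotp{Ax}{x}$. An integer $p\ge1$ is fixed throughout. Constants $C,c>0$ depend only on $d$, $w$ and $p$, and may change from line to line. Finally, $L_\kappa$ is the least positive integer $L$ with $L^L\ge\kappa$, so that
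\[
  L_\kappa\sim\frac{\log\kappa}{\log\log\kappa}\qquad(\kappa\to\infty).
\]

\section{Review of Deflation and Mode Numbers}\label{sec:review}

Let $\pi(\cS)$ and $\pi_A(\cS)$ be the orthogonal and the $A$-orthogonal projection onto $\cS$. Deflated CG is the CG method for the semidefinite matrix $A(I-\pi_A(\cS))$. The ratio of its largest to its smallest non-zero eigenvalue is $\keff$, and $O(\sqrt{\keff}\log(1/\varepsilon))$ iterations reduce the error by a factor $\varepsilon$. If $\cS=\K^n$, no iteration is needed and we put $\keff=0$. The constant of the weak approximation property is
\[
  K(\cS)=\max_{x\ne0}\frac{\|x-\pi(\cS)x\|^2}{\|x\|_A^2}.
\]

\begin{theorem}[{\cite[Theorem~3.4]{KR}}]\label{thm:KR}
Let $\cS\ne\K^n$. The largest eigenvalue of $A(I-\pi_A(\cS))$ is at most $\|A\|$, and its smallest non-zero eigenvalue equals $1/K(\cS)$. Hence \eqref{eq:scaling} implies $\keff\le K(\cS)$.
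\end{theorem}

We call $\cS$ a \emph{block subspace} if $\cS=\bigoplus_B\cS_B$, where the vectors in $\cS_B$ are supported in $B$. In this case $\pi(\cS)$ commutes with every $\chi_B$.

For $\ell>0$ let $\nu_X(\ell)$ be the number of eigenvalues of $A_X$ that are at most $\ell^{-2}$. This number is non-increasing in $\ell$.

\begin{definition}
Let $\rho\ge1$. The matrix $A$ satisfies the \emph{global Weyl bound} if \eqref{eq:weyl} holds. It satisfies the \emph{local Weyl bound} if every cube $Q$ of side $t\in\{1,\dots,N\}$ satisfies
\[
  \nu_Q(\ell)\le\rho\,(t/\ell)^d\qquad\text{for }1\le\ell\le\min\{t,H\}.
\]
\end{definition}

Both bounds extend to $0<\ell<1$, where $\nu_X(\ell)=\nu_X(1)$. The local bound implies the global one, and it remains valid for smaller block sides.

We treat the two hypotheses together. For non-negative numbers $k_B$ indexed by the blocks, put
\[
  [k_B]=\begin{cases}
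   N_H^{-1}\sum_Bk_B&\text{if the global bound is assumed},\\
   \max_Bk_B&\text{if the local bound is assumed}.
  \end{cases}
\]
In both cases $[\,\cdot\,]$ is monotone, subadditive and positively homogeneous. The next lemma distributes a mode number over subsets.

\begin{lemma}\label{lem:overlap}
Let $X_1,\dots,X_m\subseteq\Omega$, and suppose that no site lies in more than $\omega$ of these sets. Then
\begin{equation}\label{eq:overlap}
  \sum_i\nu_{X_i}(\ell)\le2\omega\,\nu_\Omega(\ell/2).
\end{equation}
Under either Weyl bound, all integers $t\ge1$ and all $\ell>0$ satisfy
\begin{equation}\label{eq:patch}
  \bigl[\nu_{B^{+tH}}(\ell)\bigr]\le C\rho\,t^d\bigl(1+(H/\ell)^d\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the spectral projection of $A_\Omega$ for $[0,4\ell^{-2}]$. A unit vector $v$ supported in $X_i$ with $\dotp{Av}{v}\le\ell^{-2}$ satisfies $\|Pv\|^2\ge3/4$. Summing over orthonormal eigenvectors of $A_{X_i}$ gives $\frac34\nu_{X_i}(\ell)\le\tr(\chi_{X_i}P)$. Since $\sum_i\tr(\chi_{X_i}P)\le\omega\tr P$, we obtain \eqref{eq:overlap}.

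By monotonicity it suffices to prove \eqref{eq:patch} for $\ell\le H$. The set $B^{+tH}$ is a cube with side between $H$ and $3tH$, which settles the local case. Each site lies in at most $(3t)^d$ of these cubes, so the global case follows from \eqref{eq:overlap} with $\Omega=\Lambda$.
\end{proof}

A polynomial of degree $k$ in $A$ has range $wk$. We shall use this for the Fej\'er polynomials $F_m$ of degree $m-1$, which are given for $z=\sin^2\theta\in[0,1]$ by
\[
  F_m(z)=\Bigl(\frac{\sin m\theta}{m\sin\theta}\Bigr)^2
  =\frac1{m^2}\sum_{j,k=0}^{m-1}\cos\bigl(2(j-k)\theta\bigr).
\]
These two formulas and the inequality $|\sin k\theta|\le|k|\,|\sin\theta|$ for integers $k$ give
\begin{equation}\label{eq:fejer}
  0\le F_m(z)\le\min\Bigl\{1,\frac1{m^2z}\Bigr\},\qquad
  1-F_m(z)\le2m\sqrt z,\qquad
  F_{2m}(z)=F_m(z)\cos^2m\theta .
\end{equation}

\section{Local Coherence}\label{sec:coherence}

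We first study the spaces of local solutions
\[
  \cU(\Omega)=\{u\in\K^n:\chi_\Omega A^pu=0\}.
\]
The following lemma takes the place of the Caccioppoli and Poincar\'e inequalities. It needs no Weyl bound.

\begin{lemma}\label{lem:interior}
Let $X\subseteq\Lambda$, $r>0$, $Y=X^{+r}$ and $c_0=1/(2wp^{3/2})$. Then
\[
  \|\chi_Xu\|\le\tfrac14\|\chi_Yu\|
\]
for all $u$ in a subspace of $\cU(Y)$ of codimension at most $\nu_Y(c_0r)$.
\end{lemma}

\begin{proof}
Put $\ell=c_0r$, $m=\lceil2\sqrt p\,\ell\rceil$ and $f=1-(1-F_m)^p$. The degree of $f$ is at most $p(m-1)\le r/w$. Because $F_m(0)=1$, we have $1-f(z)=z^pg(z)$ for a polynomial $g$ of degree at most $r/w$. For $u\in\cU(Y)$ it follows that
\[
  \chi_X(I-f(A))u=\chi_Xg(A)\chi_YA^pu=0.
\]
A path that starts in $X$ and follows at most $r/w$ couplings of $A$ stays in $Y$. Therefore
\[
  \chi_Xu=\chi_Xf(A)u=\chi_Xf(A_Y)\chi_Yu .
\]
By \eqref{eq:fejer} we have $0\le f(z)\le pF_m(z)\le1/4$ for $\ell^{-2}<z\le1$. So the inequality holds whenever $\chi_Yu$ is orthogonal to the eigenvectors of $A_Y$ with eigenvalues at most $\ell^{-2}$.
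\end{proof}

We want to apply such an estimate many times in succession. Imposing all the constraints at once would add their numbers. The next lemma shows that twice their average is enough, at the price of halving the exponent.

\begin{lemma}\label{lem:chain}
Let $T=T_1\cdots T_J$ be a product of contractions between finite-dimensional Hilbert spaces. Suppose that $T_j$ has at most $k_j$ singular values greater than $1/2$. Then $T$ has at most $\frac2J\sum_jk_j$ singular values greater than $2^{-J/2}$.
\end{lemma}

\begin{proof}
Suppose that there are $k\ge1$ such singular values. Horn's inequality \cite[Theorem~3.3.4]{HJ} gives the middle step in
\[
  2^{-kJ/2}<\prod_{i\le k}\sigma_i(T)\le\prod_j\prod_{i\le k}\sigma_i(T_j)\le\prod_j2^{k_j-k}.
\]
Hence $kJ/2<\sum_jk_j$.
\end{proof}

\begin{proposition}\label{prop:widths}
Assume one of the Weyl bounds. Let $L,q\ge1$ be integers with $2^{(q-1)d}\le L^{d-1}$, and let $\Omega=B^{+2^qH}$. There are numbers $k_B$ with $[k_B]\le C\rho L^{d-1}$ such that
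\[
  \|\chi_Bu\|\le2^{-qL/2}\|\chi_\Omega u\|
\]
on a subspace of $\cU(\Omega)$ of codimension at most $k_B$.
\end{proposition}

\begin{proof}
For $H\le r\le2^qH$ let $\cU_r=\chi_{B^{+r}}\,\cU(\Omega)$, with the Euclidean norm. We factor the restriction $\cU_{2^qH}\to\cU_H$ into $qL$ restrictions, $L$ for each doubling of the radius.

Fix $t\in\{1,2,4,\dots,2^{q-1}\}$. Put $\delta=tH/L$ and $r_j=tH+j\delta$ for $0\le j\le L$. For $j\ge1$ define the depth of a site by
\[
  e_j(\xi)=\frac{r_j-\dist(\xi,B)}{\delta}\le2L .
\]
Then $B^{+r_j}=\{e_j\ge0\}$. The smaller set $B^{+r_{j-1}}=\{e_j\ge1\}$ is the disjoint union of the shells
\[
  X_{ji}=\{2^i\le e_j<2^{i+1}\},\qquad0\le i\le\log_2(2L).
\]
Let $Y_{ji}$ be the neighbourhood of $X_{ji}$ of radius $2^{i-1}\delta$. It satisfies
\begin{equation}\label{eq:shell}
  Y_{ji}\subseteq\{2^{i-1}\le e_j<5\cdot2^{i-1}\}\subseteq B^{+r_j}\subseteq B^{+2tH}\subseteq\Omega .
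\end{equation}

For fixed $j$, a site lies in at most three of the sets $Y_{ji}$. We apply Lemma~\ref{lem:interior} to each shell and add the squares. This gives
\[
  \|\chi_{B^{+r_{j-1}}}u\|^2\le\tfrac3{16}\|\chi_{B^{+r_j}}u\|^2
\]
on a subspace of $\cU(\Omega)$ of codimension at most
\[
  k_{t,j}=\sum_i\nu_{Y_{ji}}(c_02^{i-1}\delta).
\]
Thus the restriction $\cU_{r_j}\to\cU_{r_{j-1}}$ has at most $k_{t,j}$ singular values greater than $1/2$.

For fixed $i$, a site lies in at most $2^{i+1}$ of the sets $Y_{ji}$. This follows from \eqref{eq:shell} and $e_{j+1}=e_j+1$. Using \eqref{eq:overlap} and then \eqref{eq:patch}, we find
\begin{align*}
  \Bigl[\sum_{j=1}^Lk_{t,j}\Bigr]
  &\le\sum_i2^{i+2}\bigl[\nu_{B^{+2tH}}(c_02^{i-2}\delta)\bigr]
  \le C\rho\sum_i2^i\bigl(t^d+2^{-id}L^d\bigr)\\
  &\le C\rho\,(Lt^d+L^d)\le C\rho L^d .
\end{align*}
The second line uses $d\ge2$ and $t^d\le L^{d-1}$. We now sum over the $q$ values of $t$ and apply Lemma~\ref{lem:chain} with $J=qL$. It shows that the number $k_B$ of singular values of $\cU_{2^qH}\to\cU_H$ above $2^{-qL/2}$ satisfies $[k_B]\le C\rho L^{d-1}$. Since $B\subseteq B^{+H}$, the claim follows.
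\end{proof}

We can now pass from local solutions to arbitrary vectors. Define the length
\[
  \ell_L=H\,L^{-(d-1)/d},\qquad\text{so that}\qquad(H/\ell_L)^d=L^{d-1}.
\]

\begin{theorem}[Local coherence]\label{thm:main}
Let $A$ have range $w$ and satisfy \eqref{eq:scaling} and one of the Weyl bounds. For every integer $L\ge1$ there is a block subspace $\cS$ with
\[
  [\dim\cS_B]\le C\rho L^{d-1}
\]
such that
\begin{equation}\label{eq:coherence}
  \|x-\pi(\cS)x\|\le C\bigl(\ell_L^{2p}\|A^px\|+L^{-L/5}\|x\|\bigr)
  \qquad\text{for all }x\in\K^n .
\end{equation}
If $L\ge6pL_\kappa$, then moreover
\begin{equation}\label{eq:strong}
  \|(I-\pi(\cS))A^{-p}\|\le C_1\ell_L^{2p}
  \qquad\text{and}\qquad
  \keff\le K(\cS)\le C\ell_L^2\le CH^2 ,
\end{equation}
where $C_1$ depends only on $d$, $w$ and $p$.
\end{theorem}

\begin{proof}
Let $q=1+\lfloor\frac12\log_2L\rfloor$. Then $\sqrt L\le2^q\le2\sqrt L$ and $2^{(q-1)d}\le L^{d/2}\le L^{d-1}$. Fix a block and put $\Omega_0=B^{+2H}$ and $\Omega_1=B^{+2^qH}$. For $x\in\K^n$ and $i=0,1$, let $v_i$ be the vector supported in $\Omega_i$ that solves
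\[
  (A^p)_{\Omega_i}v_i=\chi_{\Omega_i}A^px .
\]
It depends linearly on $x$, and $x-v_i\in\cU(\Omega_i)$. Since $\Omega_0\subseteq\Omega_1$, we also have $v_1-v_0\in\cU(\Omega_0)$.

Unit vectors satisfy $\dotp{Av}{v}^p\le\dotp{A^pv}{v}$. By the minimax principle, $(A^p)_{\Omega_i}$ therefore has at most $\nu_{\Omega_i}(\ell)$ eigenvalues that are at most $\ell^{-2p}$. Hence $\nu_{\Omega_0}(\ell_L)+\nu_{\Omega_1}(H)$ linear conditions on $x$ ensure
\[
  \|v_0\|\le\ell_L^{2p}\|\chi_{\Omega_0}A^px\|,\qquad
  \|v_1\|\le H^{2p}\|\chi_{\Omega_1}A^px\| .
\]
We apply Proposition~\ref{prop:widths} with the parameters $(L,1)$ and $(L,q)$. It provides further linear conditions on $x$ that ensure
\[
  \|\chi_B(v_1-v_0)\|\le2^{-L/2}\bigl(\|v_0\|+\|v_1\|\bigr),\qquad
  \|\chi_B(x-v_1)\|\le2^{-qL/2}\bigl(\|\chi_{\Omega_1}x\|+\|v_1\|\bigr).
\]
By that proposition and \eqref{eq:patch}, the total number $k_B$ of conditions satisfies $[k_B]\le C\rho L^{d-1}$.

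Write $x=v_0+(v_1-v_0)+(x-v_1)$ and note that $2^{-qL/2}\le\min\{2^{-L/2},L^{-L/4}\}$. Under the $k_B$ conditions, the Cauchy--Schwarz inequality gives $\|\chi_Bx\|\le3|x|_B$, where
\[
  |x|_B^2=\ell_L^{4p}\|\chi_{\Omega_0}A^px\|^2
  +2^{-L}H^{4p}\|\chi_{\Omega_1}A^px\|^2
  +L^{-L/2}\|\chi_{\Omega_1}x\|^2 .
\]
The map $x\mapsto\chi_Bx$ vanishes on the kernel of this Hilbert seminorm. On the quotient space it thus has at most $k_B$ singular values greater than $3$. Let $\cS_B$ be the span of the corresponding left singular vectors. Then $\dist(\chi_Bx,\cS_B)\le3|x|_B$ for \emph{every} $x$.

A site lies in at most $5^d$ of the sets $\Omega_0$ and in at most $(6\sqrt L)^d$ of the sets $\Omega_1$. Summing over the blocks and using $H\le L\ell_L$, we obtain
\[
  \|x-\pi(\cS)x\|^2\le C\bigl(1+L^{4p+d/2}2^{-L}\bigr)\ell_L^{4p}\|A^px\|^2+CL^{d/2-L/2}\|x\|^2 .
\]
This implies \eqref{eq:coherence}.

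Now let $L\ge6pL_\kappa$. Then $\|x\|\le\kappa^p\|A^px\|\le L^{L/6}\|A^px\|$ and $L^{-L/30}\le CL^{-2p}\le C\ell_L^{2p}$. This proves the first part of \eqref{eq:strong}, which can be written as
\[
  I-\pi(\cS)\preceq C_1^2\ell_L^{4p}A^{2p}.
\]
The function $z\mapsto z^{1/(2p)}$ is operator monotone and leaves orthogonal projections unchanged. Hence $I-\pi(\cS)\preceq C_1^{1/p}\ell_L^2A$, and Theorem~\ref{thm:KR} completes the proof.
\end{proof}

For $p=1$, inequality \eqref{eq:coherence} is the bound on low modes announced in the introduction.

\begin{remark}
The total dimension in Theorem~\ref{thm:main} is at most $C\rho(N/\ell_L)^d$. On the other hand, any subspace with $K(\cS)<\ell^2$ has dimension at least $\nu_\Lambda(\ell)$, since otherwise it is orthogonal to some combination of the low modes. Suppose that \eqref{eq:weyl} is attained up to a constant factor and that $L\ge6pL_\kappa$. Then block deflation is as effective, up to constants, as deflation of the same number of exact eigenvectors. Each of its basis vectors occupies only one block.
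\end{remark}

\section{Inexact Test Vectors}\label{sec:test}

We now replace the local spaces of Theorem~\ref{thm:main} by pieces of the vectors $A^{-p}g$ with random $g$. Sampling controls the error on each block separately. Adding these errors would lose a factor that depends on the volume, because $A^{-p}$ is dense. The following lemma avoids this loss, and it determines the number of inverse iteration steps.

\begin{lemma}\label{lem:global}
Let $4p>d+2$ and $\beta\ge1$, and let $\ell$ be an integer with $1\le\ell\le H$. Suppose that a block subspace $\cS$ satisfies
\[
  \|(I-\pi(\cS))\chi_BA^{-p}\|\le\beta\ell^{2p}\qquad\text{for every block }B .
\]
Then $K(\cS)\le C\beta^2\ell^2$.
\end{lemma}

\begin{proof}
Write $\pi=\pi(\cS)$, and put $m_j=2^j\ell$ and $\Phi_j=F_{m_j}(A)^p$ for $j\ge0$. By \eqref{eq:fejer}, $\Phi_j$ is the product of $m_j^{-2p}A^{-p}$ and a contraction. Hence $\|(I-\pi)\chi_B\Phi_j\|\le\beta2^{-2pj}$. The range of $\Phi_j$ is at most $r=wp2^jH$. For every $v$ we conclude that
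\[
  \|(I-\pi)\Phi_jv\|^2=\sum_B\|(I-\pi)\chi_B\Phi_j\chi_{B^{+r}}v\|^2
  \le C\beta^22^{(d-4p)j}\|v\|^2 .
\]
Again by \eqref{eq:fejer}, we have $\Phi_j-\Phi_{j+1}=\Phi_j\psi_j(A)$, where
\[
  0\le\psi_j(z)=1-\cos^{2p}m_j\theta\le p\sin^2m_j\theta\le p\,m_j\sqrt z .
\]
In the same way $0\le1-F_\ell(z)^p\le2p\ell\sqrt z$. Since $A$ is positive definite, $\Phi_j\to0$. Thus
\[
  x=(I-\Phi_0)x+\sum_{j\ge0}\Phi_j\psi_j(A)x ,
\]
and the preceding bounds give
\[
  \|(I-\pi)x\|\le\Bigl(2p+C\beta\sum_{j\ge0}2^{(1+d/2-2p)j}\Bigr)\ell\,\|x\|_A .
\]
The series converges because $4p>d+2$.
\end{proof}

We need two facts about a real standard Gaussian matrix $G$ with $s$ columns. If $G$ has $k\le s$ rows, then $\sigma_k(G)\ge\sqrt s-\sqrt k-\tau$ \cite[Theorem~II.13]{DS}. For any number of rows and a fixed real matrix $M$, we have $\|MG\|\le\|M\|_F+(\sqrt s+\tau)\|M\|$ \cite[Propositions~10.1 and~10.3]{HMT}. Each inequality fails with probability at most $e^{-\tau^2/2}$.

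Now let $W\in\K^{n\times k}$ have orthonormal columns, let $M$ be fixed, and let $G\in\K^{n\times s}$ be standard Gaussian with $s\ge8k$. Then, with probability at least $1-5e^{-s/32}$,
\begin{equation}\label{eq:gauss}
  \sigma_k(W^*G)\ge\sqrt s/6,\qquad
  \|MG\|\le3\|M\|_F+6\sqrt s\,\|M\| .
\end{equation}
In the real case take $\tau=\sqrt s/4$ and $\tau=\sqrt s$, respectively. In the complex case the map $v\mapsto\sqrt2\operatorname{Re}(G^*Wv)$ is a real standard Gaussian $s\times2k$ matrix, which gives the first bound. The second follows by splitting $M$ and $G$ into real and imaginary parts.

\begin{theorem}\label{thm:random}
Let $A$ be as in Theorem~\ref{thm:main}. Let $4p>d+2$, let $L\ge6pL_\kappa$ be an integer, and let $\ell=\lceil\ell_L\rceil$ and $0<\eta<1$. There are non-random integers $s_B$ with
\begin{equation}\label{eq:samples}
  [s_B]\le C\bigl(\rho L^{d-1}+\log(N_H/\eta)\bigr)
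\end{equation}
such that independent standard Gaussian vectors $g_1,g_2,\dots\in\K^n$ have the following property with probability at least $1-\eta$. Whenever vectors $y_j$ satisfy
\begin{equation}\label{eq:tolerance}
  \|\chi_B(y_j-A^{-p}g_j)\|\le\ell^{2p}\qquad\text{for all $B$ and all }j\le s_B,
\end{equation}
every block subspace $\cS$ that contains the pieces $\chi_By_j$, $j\le s_B$, satisfies
\[
  \keff\le K(\cS)\le C\ell^2\le CH^2 .
\]
\end{theorem}

\begin{proof}
Fix a block and let $T=\chi_BA^{-p}$. Put $\vartheta=2^{-4p(d-1)/d}$, so that $\ell_{2^iL}^{4p}=\vartheta^i\ell_L^{4p}$. Let $k_{B,i}$ be the number of singular values of $T$ whose squares exceed $C_1^2\vartheta^i\ell_L^{4p}$. Theorem~\ref{thm:main}, applied with $2^iL$ in place of $L$, gives $[k_{B,i}]\le C\rho(2^iL)^{d-1}$. Define
\[
  t_B=\sum_{i\ge0}\vartheta^ik_{B,i},\qquad
  s_B=\bigl\lceil8t_B+32\log(5N_H/\eta)\bigr\rceil .
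\]
Since $4p>d$, we have $2^{d-1}\vartheta<1$. Hence $[t_B]\le C\rho L^{d-1}$, and \eqref{eq:samples} follows.

The next step is the range finder argument of \cite{HMT}, with an error term included. Let the columns of $W$ be the leading $k_{B,0}$ right singular vectors of $T$, and let $M=T(I-WW^*)$. Then
\[
  \|M\|\le C_1\ell^{2p},\qquad
  \|M\|_F^2\le C_1^2\ell^{4p}\sum_{i\ge0}\vartheta^ik_{B,i+1}\le Cs_B\ell^{4p}.
\]
Let $G=(g_1,\dots,g_{s_B})$. By the choice of $s_B$, the bounds \eqref{eq:gauss} hold for all blocks simultaneously with probability at least $1-\eta$. We assume that they do.

The matrix $Y=\chi_B(y_1,\dots,y_{s_B})$ has the form $Y=TG+E$, and \eqref{eq:tolerance} gives $\|E\|\le\sqrt{s_B}\,\ell^{2p}$. Put $R=(W^*G)^+W^*$, or $R=0$ if $k_{B,0}=0$. Then $\|R\|\le6/\sqrt{s_B}$ and
\[
  YR=TWW^*+(MG+E)R .
\]
The columns of $YR$ lie in $\cS$. Therefore
\[
  \|(I-\pi(\cS))T\|\le\|T-YR\|\le\|M\|+\bigl(\|MG\|+\|E\|\bigr)\|R\|\le C\ell^{2p}.
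\]
Lemma~\ref{lem:global} now gives the result.
\end{proof}

For $d\le5$ one may take $p=2$. Under the local Weyl bound one may use the same number of test vectors, given by \eqref{eq:samples}, on every block. Under the global bound only their average number is controlled, and the individual $s_B$ depend on $A$.

\begin{remark}
The general perturbation estimate \cite[Lemma~4.1]{KR} keeps $K(\cS)$ within a constant factor if the subspace is rotated by an angle of order $(K(\cS)/\kappa)^{1/2}$. Condition \eqref{eq:tolerance} is instead imposed on the unnormalised test vectors. It involves neither $\kappa$ nor the conditioning of their pieces, and the errors may depend on the $g_j$ in any way.
\end{remark}

\section{The Inner System and the Total Cost}\label{sec:cost}

Two costs remain. The deflating projection requires the solution of an inner system, and the test vectors require solves with $A$ itself. We control the first by cutting the same test vectors into blocks of sides $3,9,\dots,H$ and replacing the projection by a multilevel preconditioner. We control the second by continuation in a shift.

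In this section $H=3^J$. Arithmetic operations, square roots and Gaussian samples are exact and have unit cost. We put
\[
  \Gamma=1+\sqrt\kappa\,H^{-d-1}\quad\text{if }H<N,\qquad\Gamma=1\quad\text{if }H=N .
\]
The following lemma is an additive version of the smoothed aggregation theorem of Van\v ek, Brezina and Mandel \cite{VBM}. We include their argument because we need an inexact coarsest solve.

\begin{lemma}\label{lem:multilevel}
Suppose that each site carries at most $s$ unknowns, and let $s$ vectors be given. For $1\le j\le J$ let $\cS_j$ be the span of their pieces on the blocks of side $3^j$. Assume that $K(\cS_j)\le\beta^29^j$ for these $j$, with $\beta\ge1$. Then there is a positive definite preconditioner $R$ for which the ratio of the extreme eigenvalues of $RA$ is at most $C\beta^2(J+1)^4$. It can be set up with $CN^ds^3$ operations and applied with $CN^ds^2\Gamma$ operations.
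\end{lemma}

\begin{proof}
Put $\cS_0=\K^n$. The spaces $\cS_j$ are nested. They have orthonormal bases $V_0=I$ and $V_{j+1}=V_jQ_j$, where the block diagonal isometry $Q_j$ comes from QR factorisations of matrices of size at most $3^ds\times s$. Starting from $A_0=A$, define
\[
  Z_j=I-\tfrac43\,9^jA_j,\qquad P_j=Z_jQ_j,\qquad A_{j+1}=P_j^*A_jP_j .
\]
Since $z(1-\frac43z)^2\le\frac19$ on $[0,1]$, induction gives $\|A_j\|\le9^{-j}$ and $\|Z_j\|\le1$. Each $A_j$ has range $w$ on the lattice of its blocks. Indeed, $Z_jA_jZ_j$ has range $3w$, and the coarsening factor is three. All these matrices can thus be formed with $CN^ds^3$ operations.

Put $R_j=9^jI$ for $j<J$. On the last level choose $R_J$ with
\[
  \tfrac12(A_J+\kappa^{-1}I)^{-1}\preceq R_J\preceq\tfrac32(A_J+\kappa^{-1}I)^{-1}.
\]
The spectrum of $A_J+\kappa^{-1}I$ lies in $[\kappa^{-1},\kappa^{-1}+H^{-2}]$. Such an $R_J$ is therefore given by $C(1+\sqrt\kappa/H)$ Chebyshev steps, each of cost $CN_Hs^2$. If $H=N$, the matrix has order at most $s$ and we invert it. With $I_0=I$ and $I_j=P_0\cdots P_{j-1}$, let
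\[
  R=\sum_{j=0}^JI_jR_jI_j^* .
\]
Recursive evaluation gives the stated cost. The spectral radius of $I_jR_jI_j^*A$ equals that of $R_jA_j$, so $\lambda_{\max}(RA)\le J+\frac32$.

For the lower bound fix $x$ and put $x_j=V_j^*x$. We have
\[
  \|x_j-Q_jx_{j+1}\|=\|\pi(\cS_j)(x-\pi(\cS_{j+1})x)\|\le\beta3^{j+1}\|x\|_A .
\]
Since $Z_j$ is a contraction that commutes with $A_j$, it follows that
\[
  \|x_{j+1}\|_{A_{j+1}}\le\|Q_jx_{j+1}\|_{A_j}\le\|x_j\|_{A_j}+3\beta\|x\|_A .
\]
Thus $\|x_j\|_{A_j}\le3\beta(j+1)\|x\|_A$. Let $v_J=x_J$, and for $j<J$ let
\[
  v_j=x_j-P_jx_{j+1}=(I-Z_j)x_j+Z_j(x_j-Q_jx_{j+1}).
\]
Then $x=\sum_jI_jv_j$, and $\|v_j\|\le7\beta(j+1)3^j\|x\|_A$ for $j<J$. Together with $\kappa^{-1}\|x_J\|^2\le\|x\|_A^2$, this gives
\[
  \sum_j\dotp{R_j^{-1}v_j}{v_j}\le C\beta^2(J+1)^3\|x\|_A^2 .
\]
The Cauchy--Schwarz inequality, applied to $\|x\|_A^2=\sum_j\dotp{I_j^*Ax}{v_j}$, now yields $\|x\|_A^2\le C\beta^2(J+1)^3\dotp{RAx}{Ax}$. Hence $\lambda_{\min}(RA)\ge c\beta^{-2}(J+1)^{-3}$.
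\end{proof}

\begin{theorem}\label{thm:cost}
Let $A$ have range $w$ and satisfy \eqref{eq:scaling} and the local Weyl bound, with $H=3^J$ dividing $N$. Suppose that $\rho$ and $\kappa$ are given, and let $0<\varepsilon,\eta<\frac12$. There is a randomised algorithm that, with probability at least $1-\eta$, approximates the solution $x$ of \eqref{eq:system} by a vector $\tilde x$ with $\|x-\tilde x\|_A\le\varepsilon\|x\|_A$. Including the setup, it uses at most
\[
  C\,N^d\rho^3\,\Gamma\,\cL^{3d+1}\quad\text{operations},\qquad
  \cL=\log\frac{\rho N\kappa}{\varepsilon\eta},
\]
where $C$ depends only on $d$ and $w$.
\end{theorem}

\begin{proof}
Take $p=\lfloor(d+2)/4\rfloor+1$ and $L=6pL_\kappa$. The local Weyl bound for $t=1$ shows that a site carries at most $\rho$ unknowns. We use a chain of shifted matrices, a standard device (see, e.g., \cite{KLMMS}):
\[
  A^{(i)}=A+2^{-i}(I-A),\qquad0\le i\le i_*=\lceil\log_2\kappa\rceil .
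\]
Since $A\preceq A^{(i)}\preceq I$, each of them satisfies the hypotheses of the theorem. Moreover,
\[
  A^{(0)}=I,\qquad A^{(i)}\preceq A^{(i-1)}\preceq2A^{(i)},\qquad A\preceq A^{(i_*)}\preceq2A .
\]
Put $\eta'=\eta/((J+1)(i_*+1))$. Let $s\ge\rho$ be an integer that bounds \eqref{eq:samples}, with $\eta'$ in place of $\eta$, for all block sides $3^j\le H$. We can choose $s\le C\rho\cL^{d-1}$.

We construct preconditioners $R^{(i)}$ for $A^{(i)}$ with condition number at most $C(J+1)^4$, beginning with $R^{(0)}=I$. In stage $i\ge1$ we draw fresh Gaussian vectors $g_1,\dots,g_s$. By Markov's inequality, $\sum_k\|g_k\|^2\le ns/\eta'$ except with probability $\eta'$. To each $g_k$ we apply $p$ successive CG solves with $A^{(i)}$, preconditioned by $R^{(i-1)}$. If each solve has relative Euclidean error at most $\tau$, the result $y_k$ satisfies
\[
  \|y_k-(A^{(i)})^{-p}g_k\|\le\bigl((1+\tau)^p-1\bigr)\kappa^p\|g_k\| .
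\]
This is at most $1$ for a value of $\tau$ with $\log(1/\tau)\le C\cL$. Each solve therefore needs at most $C(J+1)^2\cL\le C\cL^3$ iterations.

The vectors $y_k$ satisfy \eqref{eq:tolerance} for every block side. Except with probability $J\eta'$, Theorem~\ref{thm:random} gives the hypothesis of Lemma~\ref{lem:multilevel} for $A^{(i)}$, with a constant $\beta$ that does not depend on $i$. The lemma then provides $R^{(i)}$.

Finally we solve \eqref{eq:system} by CG with the preconditioner $R^{(i_*)}$. The total failure probability is at most $\eta$. There are at most $Cs\cL$ solves, each with at most $C\cL^3$ iterations of cost $CN^ds^2\Gamma$. The product of these numbers is within the stated bound, and it also covers the cost of forming the preconditioners.
\end{proof}

\begin{remark}
The local Weyl bound is also necessary for a hierarchy of this kind. Assume the hypotheses of Lemma~\ref{lem:multilevel}, let $Q$ be a cube of side $t$, and let $1\le\ell\le\min\{t,H\}$. Choose the largest $j\ge0$ with $\beta3^j<\ell$, or $j=0$ if there is none. Every non-zero vector orthogonal to $\cS_j$ has Rayleigh quotient greater than $\ell^{-2}$. The cube meets at most $(3^{-j}t+2)^d\le(5\beta t/\ell)^d$ blocks of side $3^j$. Hence the local Weyl bound holds with $\rho=(5\beta)^ds$.
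\end{remark}

\section{Examples}\label{sec:examples}

Both examples are Dirac operators, with $\K=\mathbb C$. We denote by $\gamma_1,\dots,\gamma_d$ self-adjoint matrices of order $2^{\lfloor d/2\rfloor}$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$.

\subsection{Sharpness of the Number of Vectors}

Theorem~\ref{thm:main} reaches $\keff\le CH^2$ with on average $C\rho L_\kappa^{d-1}$ vectors per block. In the following example $H^2\le\log^2\kappa$. If the number of vectors is reduced by a sufficiently large constant factor, $\keff$ becomes a power of $\kappa$.

\begin{theorem}\label{thm:sharp}
For every $d\ge2$ there are $\rho\ge1$ and $c>0$ such that the following holds for all sufficiently large $H$. Put $N=H^d$ and $\kappa=H^{4d^2H}$. There is a matrix of range $2$ that satisfies \eqref{eq:scaling} and the global Weyl bound, and for which every block subspace with $\dim\cS\le cL_\kappa^{d-1}N_H$ has
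\[
  \keff\ge\tfrac14\sqrt\kappa .
\]
\end{theorem}

\begin{proof}
Identify $\Lambda$ with $\{0,\dots,N-1\}^d$ and let $X=\{1,\dots,N-2\}^d$. With the lattice shifts $T_i$, define
\[
  D_0=\frac1{2\sqrt d}\sum_i\gamma_i(T_i-T_i^*),\qquad
  \widehat A=D_0^*\chi_XD_0,\qquad A=\widehat A+\kappa^{-1}(I-\widehat A).
\]
The symbol of $D_0^*D_0$ is $d^{-1}\sum_i\sin^2\theta_i\le1$, so \eqref{eq:scaling} holds. The symbol also shows that $D_0^*D_0$ has at most $C(1+N/\ell)^d$ eigenvalues that are at most $\ell^{-2}$. The difference $D_0^*D_0-\widehat A$ has rank at most $CN^{d-1}=C(N/H)^d$. Since $A\succeq\widehat A$, the global Weyl bound holds with $\rho$ depending only on $d$.

On $\mathbb Z^d$, the operator $D_0$ lowers the total degree of vector-valued polynomials. Let $\mathcal P$ be its kernel among the polynomials of degree at most $H-1$. Then
\[
  \dim\mathcal P\ge\binom{H+d-2}{d-1}\ge\frac{H^{d-1}}{(d-1)!}.
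\]
The restriction to $\Lambda$ of any $u\in\mathcal P$ satisfies $\widehat Au=0$, so $\|u\|_A^2=\kappa^{-1}\|u\|^2$. Moreover, $u$ is recovered by tensor product Lagrange interpolation from its values on any block $B$. Each Lagrange basis polynomial is bounded on $\Lambda$ by $N^{d(H-1)}$. Hence
\[
  \|u\|\le N^{d/2}H^{d/2}N^{d(H-1)}\|\chi_Bu\|\le N^{dH}\|\chi_Bu\|=\kappa^{1/4}\|\chi_Bu\| .
\]

We have $L_\kappa\le4d^2H$. If $c$ is small, some block therefore has $\dim\cS_B<\dim\mathcal P$. Choose $0\ne u\in\mathcal P$ with $\chi_Bu\perp\cS_B$. Then
\[
  \|u-\pi(\cS)u\|^2\ge\|\chi_Bu\|^2\ge\sqrt\kappa\,\|u\|_A^2 .
\]
By Theorem~\ref{thm:KR}, the smallest non-zero eigenvalue of the deflated matrix is at most $\kappa^{-1/2}$.

The eigenvalues of $D_0^*D_0$ lie in $[0,1]$ and have mean $1/2$. At least $n/3$ of them are thus at least $1/4$. The deflated matrix is bounded below by $D_0^*D_0$ minus a self-adjoint matrix of rank at most $CN^{d-1}+\dim\cS\le Cn/H$. For large $H$ its largest eigenvalue is therefore at least $1/4$.
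\end{proof}

This lower bound concerns the global Weyl bound. We do not claim it under the local one.

\subsection{The Wilson--Dirac Operator}

Let $d=4$. A gauge field assigns a unitary $n_c\times n_c$ matrix $U_i(\xi)$ to each link, and it defines the unitary shifts $(T_iv)(\xi)=U_i(\xi)v(\xi+e_i)$. Put
\[
  \nabla_i=\tfrac12(T_i-T_i^*),\qquad
  \Delta_i=\tfrac12(I-T_i)^*(I-T_i),\qquad\Delta=\sum_i\Delta_i .
\]
The Wilson--Dirac operator with bare mass $m_0$ is
\[
  D=m_0I+\Delta+\sum_i\gamma_i\nabla_i .
\]
We assume that $-\frac12\le m_0\le1$ and that $D$ is invertible. Since $\|D\|\le13$, the matrix $A=D^*D/169$ has range $2$ and satisfies \eqref{eq:scaling} with $\kappa=169\|D^{-1}\|^2$.

Let $U_\square$ be the product of the link matrices around a plaquette $\square$. We define $\cE(X)$ as the sum of $\|I-U_\square\|^2$ over the plaquettes with a corner in $X$. As $\|I-U_\square\|^2\le2\operatorname{Re}\tr(I-U_\square)$, this is bounded by a multiple of the Wilson plaquette action. In this subsection constants may also depend on $n_c$.

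The next estimate is of Cwikel--Lieb--Rozenblum type. Its proof combines a commutator expansion as in \cite{HJL} with Rumin's method \cite{Rumin}, as used in \cite{Frank}.

\begin{proposition}\label{prop:wilson}
For every gauge field, every cube $Q$ of side $t$ and all $1\le\ell\le N$,
\[
  \nu_Q(\ell)\le C\bigl((t/\ell)^4+\cE(Q^{+1})\bigr).
\]
\end{proposition}

\begin{proof}
We expand $D^*D$ and use $-\nabla_i^2=2\Delta_i-\Delta_i^2$. This gives
\[
  D^*D=m_0^2I+2(1+m_0)\Delta+\tfrac12\sum_{i\ne j}(I-T_i)^*\Delta_j(I-T_i)+E,
\]
where, with $[\cdot,\cdot]$ denoting the commutator,
\[
  E=\sum_{i\ne j}\Bigl(\gamma_j[\Delta_i,\nabla_j]-\tfrac12(I-T_i)^*[T_i,\Delta_j]\Bigr)
  -\sum_{i<j}\gamma_i\gamma_j[\nabla_i,\nabla_j].
\]
A commutator $[T_i^{\pm1},T_j^{\pm1}]$ couples opposite corners of a plaquette by a matrix of norm $\|I-U_\square\|$. Hence $E\succeq-C\phi$, where $\phi$ is multiplication by $\phi(\xi)=\cE(\{\xi\}^{+1})^{1/2}$. Since $m_0\ge-\frac12$, we get $\Delta\preceq169A+C\phi$.

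Put $M=\Delta+\ell^{-2}I$ and $k=\nu_Q(\ell)$. Let $v_1,\dots,v_k$ be an $M$-orthonormal basis of the spectral subspace of $A_Q$ for $[0,\ell^{-2}]$, extended by zero. Define the density $r(\xi)=\sum_a\|\chi_\xi v_a\|^2$. Then
\begin{equation}\label{eq:upper}
  k=\sum_a\dotp{Mv_a}{v_a}\le C\sum_{\xi\in Q}\bigl(\ell^{-2}+\phi(\xi)\bigr)r(\xi).
\end{equation}

Expand $e^{-\tau\Delta}=e^{-4\tau}\exp\bigl(\frac\tau2\sum_i(T_i+T_i^*)\bigr)$ in lattice paths. Each path contributes a unitary matrix with a positive weight. The diagonal is thus bounded by its value for the trivial gauge field:
\[
  \tr(\chi_\xi e^{-\tau\Delta})
  \le4n_c\Bigl(\frac1N\sum_{j=0}^{N-1}e^{-\tau(1-\cos(2\pi j/N))}\Bigr)^4
  \le C(N^{-1}+\tau^{-1/2})^4 .
\]
Let $P_\lambda$ be the spectral projection of $M$ for $[0,\lambda]$. It vanishes for $\lambda<N^{-2}$, and $P_\lambda\preceq e\cdot e^{-\Delta/\lambda}$. Hence $\tr(\chi_\xi P_\lambda)\le C\lambda^2$ for all $\lambda>0$. Summation over dyadic spectral intervals gives $\tr(\chi_\xi M^{-1}P_\lambda)\le C_2\lambda$ for a constant $C_2$.

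By Bessel's inequality $\sum_av_av_a^*\preceq M^{-1}$, so $\sum_a\|\chi_\xi P_\lambda v_a\|^2\le C_2\lambda$. For $\lambda\le r(\xi)/(4C_2)$ the triangle inequality then gives $\sum_a\|\chi_\xi(I-P_\lambda)v_a\|^2\ge r(\xi)/4$. Consequently
\[
  k=\int_0^\infty\sum_a\|(I-P_\lambda)v_a\|^2\,d\lambda\ge\frac1{16C_2}\sum_\xi r(\xi)^2 .
\]
We combine this with \eqref{eq:upper} and the Cauchy--Schwarz inequality to obtain
\[
  k\le C\sum_{\xi\in Q}\bigl(\ell^{-2}+\phi(\xi)\bigr)^2\le C\bigl((t/\ell)^4+\cE(Q^{+1})\bigr).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:wilson}
Let $D$ be an invertible Wilson--Dirac operator in four dimensions, with $-\frac12\le m_0\le1$ and an arbitrary gauge field. Then $A=D^*D/169$ satisfies the global Weyl bound with $\rho=C(1+\cE(\Lambda)/N_H)$ and the local Weyl bound with $\rho=C(1+\max_B\cE(B))$. In particular, there is a block subspace with
\[
  \dim\cS\le C\bigl(N_H+\cE(\Lambda)\bigr)L_\kappa^3\qquad\text{and}\qquad\keff\le CH^2 .
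\]
If $N$ is a power of three and $\kappa$ is given, the algorithm of Theorem~\ref{thm:cost} solves the Dirac equation with at most $CN^4(1+\cE(\Lambda))^3\cL^{13}$ operations.
\end{corollary}

\begin{proof}
For $\ell\le H$ we have $N_H\le(N/\ell)^4$. For $\ell\le\min\{t,H\}$ the set $Q^{+1}$ meets at most $C(t/\ell)^4$ blocks. Both Weyl bounds therefore follow from Proposition~\ref{prop:wilson}. Now apply Theorem~\ref{thm:main} with $p=1$, and Theorem~\ref{thm:cost} with $H=N$ to the normal equations.
\end{proof}

\section{Conclusions}

For positive definite matrices of finite range, local coherence follows from a Weyl bound on the mode number. The average number of vectors needed per block does not depend on the volume, and in the worst case it grows like $(\log\kappa/\log\log\kappa)^{d-1}$. In four dimensions, two inverse iteration steps with $D^*D$ generate suitable vectors, at the cost of logarithmic oversampling.

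The constants in our proofs are large, so the results describe scaling and do not predict the number of vectors used in practice. For gauge fields from simulations the plaquette action is dominated by short-distance fluctuations, and Corollary~\ref{cor:wilson} is then crude. For such fields Theorem~\ref{thm:main} should be applied with the mode number itself. We have not proved that these ensembles satisfy \eqref{eq:weyl} with a constant that stays bounded in the continuum limit at fixed physical block size. Theorem~\ref{thm:main} reduces local coherence in that limit to this statement about eigenvalues.

\end{document}
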